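# Nearest Neighbor Representations of Neural Circuits by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nearest Neighbor (NN) representation computes a Boolean function by returning the label of the stored point closest to the input. Kilic, Sima, and Bruck constructed such representations for depth-2 threshold circuits with a symmetric top gate and for decision lists, under regularity conditions on the first layer. We derive these results from one elementary lemma: a maximum of affine forms in $n$ variables becomes an NN representation, with one anchor per form, whenever the forms span a space of dimension at most $n$. Each circuit class then takes a few lines, and no size or resolution bound gets worse. For exact threshold gates, the regularity conditions disappear entirely. For linear threshold gates, it suffices to have at most as many gates as inputs.

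## I. Introduction

The nearest neighbor rule is one of the oldest methods of classification [4]. Hajnal, Liu, and Turán studied it as a model of computation for Boolean functions [6]. Later work has addressed its precision [8], its relation to circuits [5], [9], counting bounds [1], and its stability under local changes [10]. Our subject is the construction of NN representations for depth-2 neural circuits by Kilic, Sima, and Bruck [9]. We use their terminology and write $d$ for the Euclidean distance.

**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of *anchors* in $\mathbb R^n$, each labeled $0$ or $1$, such that for every input $X$, all anchors closest to $X$ have label $f(X)$. Its *size* is the number of anchors.

**Definition 2.** The *resolution* $RES(A)$ of a rational vector or matrix $A$ is the largest bit length of a numerator or denominator of an entry in lowest terms. The resolution of a representation is that of the matrix of its anchors.

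The first layer of a circuit has $m\ge1$ gates. It is given by a nonzero matrix $W\in\mathbb Z^{m\times n}$ with rows $w_i$ and a bias vector $b\in\mathbb Z^m$. Throughout,

$$y=WX-b,\qquad M=\max_i\|w_i\|_2^2,\qquad R=RES(\operatorname{diag}(WW^T))=\lceil\log_2(M+1)\rceil .$$

A *linear threshold* (LT) gate *fires*, that is, outputs $1$, when $y_i\ge0$. An *exact threshold* (ELT) gate fires when $y_i=0$.

A circuit in $\mathrm{SYM}\circ\mathrm{LT}$ or $\mathrm{SYM}\circ\mathrm{ELT}$ outputs $g(z)$, where $z$ is the number of gates that fire and $g:\{0,\dots,m\}\to\{0,1\}$ describes the top gate.

**Definition 3.** An *interval* of $g$ is a maximal run of consecutive integers on which $g$ is constant.

A *decision list* of depth $m$ has labels $c_1,\dots,c_{m+1}\in\{0,1\}$. It outputs $c_i$ if gate $i$ is the first to fire, and $c_{m+1}$ if none fires. It is called an LDL if its gates are linear and an EDL if they are exact.

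The first layer is *regular* in the sense of [9] if the rows of $W$ have equal norms, the rows are pairwise orthogonal, and $WX^*=b$ for some $X^*\in\{0,1\}^n$. Regularity implies $m\le n$.

The main theorem of [9], Theorem 2 there, represents regular $\mathrm{SYM}\circ\mathrm{ELT}$ circuits. Theorems 3–6 of that paper are its companions for the other three classes. We know of no other proofs of these results. The original proofs place the anchors first and then compare squared distances, keeping track of their quadratic terms. Across the four classes, this takes a two-stage comparison of anchor types, shifted base points, geometric series estimates, a pseudoinverse, and a case analysis of quadratic inequalities.

Here the geometry is done once, in Lemma 1, where the quadratic term is only a rounding error. For each class, it remains to write down some affine forms and see which one is largest. Table I lists the results. Theorem 1 covers arbitrary $\mathrm{OR}\circ\mathrm{ELT}$ circuits, a case left open in [9].

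**Table I. Comparison with [9].** The sets $\mathcal T$ and $\mathcal T'$ are defined in Section III.

| Class | Size at most | Resolution | Assumed here | In [9] |
|---|---|---|---|---|
| $\mathrm{SYM}\circ\mathrm{ELT}$ | $\sum_{t\in\mathcal T}\binom mt2^{m-t}$ | $O(\log m+R)$ | nothing | Thm. 2: regular |
| $\mathrm{SYM}\circ\mathrm{LT}$ | $\sum_{t\in\mathcal T'}\binom mt$ | $O(\log m+R)$ | $m\le n$ | Thm. 3: regular |
| LDL | $m+1$ | $O(mR)$ | $m\le n$ | Thm. 4: regular. Thm. 5: $m\le n$, with an extra resolution term |
| EDL | $(m+2)2^{m-1}$ | $O(\log m+R)$ | nothing | Thm. 6: regular, size $(m+1)2^m$ |

Several ingredients come from earlier work. The sign vectors and subsets that index the anchors in Section III are those of [9], and so is the idea of gathering the anchors near a point common to all the hyperplanes. Computation by maxima of affine forms is the max-plus model of Hansen and Podolskii [7], and every NN representation is an instance of it [6]. The closest result to Lemma 1 is the converse by DiCicco, Podolskii, and Reichman [5], which adds one input variable. It parallels the classical description of power diagrams as sections of Voronoi diagrams [2], [3]. Our additions are a criterion for staying in $\mathbb R^n$ with logarithmic resolution, and the dimension count that applies it to circuits.

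Section II proves the lemma. Section III treats symmetric top gates, beginning with the main theorem, and Section IV treats decision lists. No outside result is used in the proofs. We do not revisit the reflection construction for convex polytopes in [9], which is independent of these theorems.

## II. NN Representations of Maxima of Affine Forms

A *form* is a function $L(X)=\ell_0+\ell_1x_1+\dots+\ell_nx_n$ with integer coefficients. We identify it with the vector $(\ell_0,\dots,\ell_n)$, so $|L(X)|\le\|L\|_1$ on $\{0,1\}^n$. A family of labeled forms *computes* $f$ if, at every input $X$, all forms of largest value have label $f(X)$.

Suppose that all the forms vanish at a point $C$. If we take a short step from $C$ along the gradient of each form, the decrease in squared distance to $X$ is nearly proportional to the value of that form at $X$. Forms spanning at most $n$ dimensions always have a common zero, although it may lie at infinity or need many bits. Rounding resolves both problems.

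**Lemma 1.** *Let an $n$-input function $f$ be computed by $r$ forms that span a space of dimension at most $n$ and satisfy $\|L\|_1\le B$ for an integer $B\ge2$. Then $f$ has an NN representation with at most $r$ anchors and resolution $O(\log B)$.*

*Proof.* Put $K=8B^2$. Take a nonzero vector $q=(q_0,\dots,q_n)$ orthogonal to all the forms, scaled so that an entry of largest absolute value is $q_k=K$. Round each entry to a nearest *nonzero* integer, obtaining $p$. Then $p_k=K$, $\ 1\le|p_i|\le K$, and $|p_i-q_i|\le1$. Let $C=(p_1,\dots,p_n)/p_0$.

For each form $L$, the integer $\langle L,p\rangle=\langle L,p-q\rangle$ has absolute value at most $B$. Subtract $\langle L,p\rangle/K$ from the coefficient $\ell_k$. This changes the values on $\{0,1\}^n$ by at most $B/K$. The new affine function is orthogonal to $p$, which means that it vanishes at $C$. It therefore equals $u^T(X-C)$, where $\|u\|_2\le B+B/K\le2B$.

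Give the anchor $a_L=C+u/K$ the label of $L$. Then

$$\frac K2\Big(d(X,C)^2-d(X,a_L)^2\Big)=u^T(X-C)-\frac{\|u\|_2^2}{2K}. \tag{1}$$

The right side is within $(B+2B^2)/K<1/2$ of the integer $L(X)$. Hence a form with a strictly larger value has a strictly closer anchor, and every closest anchor has label $f(X)$. A point that receives both labels is never closest and can be discarded.

Finally, $Ku$ is integral. So each entry of $a_L$ is a multiple of $1/(p_0K^2)$ with absolute value at most $K+1$, and the resolution is $O(\log K)=O(\log B)$. ∎

Our forms will be built from $y_1,\dots,y_m$ and the constant $1$. Since $|w_i^TX|\le\|w_i\|_1\le M$, truncating each $b_i$ to $[-M-1,M+1]$ changes no gate. From now on we therefore assume

$$\|y_i\|_1\le2M+1. \tag{2}$$

## III. NN Representations of $\mathrm{SYM}\circ\mathrm{ELT}$ and $\mathrm{SYM}\circ\mathrm{LT}$

The next statement is Theorem 2 of [9] with its regularity hypothesis deleted.

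**Theorem 1.** *Let $f$ be computed by a $\mathrm{SYM}\circ\mathrm{ELT}$ circuit with $m$ first-layer gates and top gate $g$. Let $\mathcal T$ be the set of left endpoints of the intervals of $g$. Then $f$ has an NN representation with at most $\sum_{t\in\mathcal T}\binom mt2^{m-t}$ anchors and resolution $O(\log m+R)$.*

*Proof.* Since $0\in\mathcal T$, at least $2^m$ anchors are allowed. If $m\ge n$, make every input $X$ an anchor with label $f(X)$. So assume $m<n$.

For each $s\in\{-1,0,1\}^m$ whose zero set $S=\{i:s_i=0\}$ has size in $\mathcal T$, take the form

$$L_s=2m\,s^Ty+|S|\qquad\text{with label } g(|S|). \tag{3}$$

Fix an input on which $z$ gates fire. For a given $S$, the best choice of signs outside $S$ yields the value

$$2m\sum_{i=1}^m|y_i|+\Big[\,|S|-2m\sum_{i\in S}|y_i|\,\Big]. \tag{4}$$

The bracket equals $|S|$ if all gates in $S$ fire, and it is negative otherwise. So for any largest form, $|S|$ is the largest element of $\mathcal T$ not exceeding $z$. This is the left endpoint of the interval containing $z$, and the label is $g(z)$.

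Thus these $\sum_{t\in\mathcal T}\binom mt2^{m-t}$ forms compute $f$. They lie in the span of $1,y_1,\dots,y_m$, which has dimension at most $m+1\le n$, and $\|L_s\|_1=O(m^2M)$ by (2). Lemma 1 finishes the proof. ∎

If only the regular case is wanted, one identity can replace both Lemma 1 and the case $m\ge n$. The anchors $a_s=X^*+W^Ts/(mM)$ of [9] satisfy

$$d(X,a_s)^2=d(X,X^*)^2+\frac{m-L_s(X)}{m^2M},$$

because $WW^T=MI$ and $WX^*=b$. Their entries are multiples of $1/(mM)$ in $[-1,2]$, and (4) shows that they represent $f$. This also explains the role of regularity: it makes the quadratic term of the distance supply the summand $|S|$ in (3).

Taking $\mathcal T=\{0,1\}$ and $\mathcal T=\{0,\dots,m\}$ in Theorem 1 gives two examples.

**Corollary 1.1.** *The OR of any $m$ exact threshold gates has an NN representation with at most $(m+2)2^{m-1}$ anchors, and their PARITY has one with at most $3^m$ anchors. Both have resolution $O(\log m+R)$.*

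For linear threshold gates, we use the forms $h_i=2y_i+1$. On every input, $h_i\ge1$ if gate $i$ fires and $h_i\le-1$ otherwise. By (2), $\|h_i\|_1\le4M+3$. The constant form is no longer needed, so Lemma 1 also applies when $m=n$.

**Theorem 2.** *Let $f$ be computed by a $\mathrm{SYM}\circ\mathrm{LT}$ circuit with $m\le n$ first-layer gates and a nonconstant top gate $g$. Let $\mathcal T'$ be the union of the pairs $\{t,t+1\}$ with $g(t)\ne g(t+1)$. Then $f$ has an NN representation with at most $\sum_{t\in\mathcal T'}\binom mt$ anchors and resolution $O(\log m+R)$.*

*Proof.* For each set $S$ of gates with $|S|\in\mathcal T'$, take the form $\sum_{i\in S}h_i$ with label $g(|S|)$.

Suppose that $z$ gates fire. The best value among sets of size $t$ is the sum of the $t$ largest $h_i$. This sum increases strictly up to $t=z$ and decreases strictly afterwards. If $t$ lies outside the interval containing $z$, then the endpoint of that interval facing $t$ belongs to $\mathcal T'$ and gives a larger value. Hence the forms compute $f$.

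They lie in the span of $h_1,\dots,h_m$ and have norm $O(mM)$, so Lemma 1 applies. ∎

## IV. NN Representations of Linear and Exact Decision Lists

In a decision list, an earlier gate must overrule all later ones. For linear gates, the standard device is a geometrically decreasing sequence of weights. Compare the max-plus simulation of decision lists in [7].

**Theorem 3.** *Every LDL of depth $m\le n$ has an NN representation with at most $m+1$ anchors and resolution $O(mR)$.*

*Proof.* Let $H=4M+4$. Take the forms $H^{m-i}h_i$ with labels $c_i$ for $1\le i\le m$, and the zero form with label $c_{m+1}$.

A gate that does not fire has a negative form. If gate $i$ fires, its form takes a value in $[H^{m-i},H^{m-i+1})$. So the first gate to fire has the largest form, and the zero form is largest if none fires.

The forms lie in the span of $h_1,\dots,h_m$ and have norm at most $H^m$. Lemma 1 gives resolution $O(m\log H)=O(mR)$. ∎

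This contains both Theorem 4 and Theorem 5 of [9]. It also removes from the latter the term $RES(W^+)$, the resolution of the Moore–Penrose inverse of $W$.

For exact gates, we reuse (3) and replace the summand $|S|$ by a priority.

**Theorem 4.** *Every EDL of depth $m$ has an NN representation with at most $(m+2)2^{m-1}$ anchors and resolution $O(\log m+R)$.*

*Proof.* If $m\ge n$, use all $2^n$ inputs as anchors. Otherwise, consider the $m2^{m-1}+2^m$ vectors $s\in\{-1,0,1\}^m$ with at most one zero. Let $i$ be the position of the zero, with $i=m+1$ if there is none. Take the form

$$2m\,s^Ty+(m+1-i)\qquad\text{with label } c_i .$$

The bracket in (4) becomes $m+1-i-2m|y_i|$ for $i\le m$, and $0$ for $i=m+1$. For $i\le m$, it equals $m+1-i>0$ if gate $i$ fires and is negative otherwise. So it is maximized only by the first gate to fire, or by $i=m+1$ if none fires.

The forms lie in the span of $1,y_1,\dots,y_m$ and have norm $O(m^2M)$, so Lemma 1 applies. ∎

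## V. Conclusion and Open Questions

The NN representations of [9] for symmetric top gates and decision lists all follow from one distance computation, Eq. (1), and a count of dimensions. For exact gates, the count can fail only when the size bound already pays for the whole cube, so no hypothesis remains.

For linear gates, the size bounds can be far below $2^n$, and we still assume $m\le n$. The proofs need only that $h_1,\dots,h_m$ do not span all affine functions on $\mathbb R^n$. We do not know whether Theorems 2 and 3 hold without this assumption. For the size bound in Theorem 3, this is Conjecture 1 of [9].
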